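# Rounds versus Bits in Collaborative Estimation: A Nearly Tight Tradeoff for Laplacian Problems and a Few-Round Barrier for Pose Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a team of robots must upload to a server to solve an estimation problem in $r$ rounds. Let $k$ be the number of variables involved in inter-robot measurements. For translation estimation with polynomially bounded data, we prove that a $(1+\gamma)$-approximation costs $k\min\{k,\gamma^{-1/r}\}$ bits in the worst case, up to factors polylogarithmic in $k/\gamma$. The lower bound holds for arbitrary randomized protocols, and a variant of the sparsified solver of Tian and How attains it. The same bounds hold for rotation averaging with sufficiently small angles, and the proof gives a nearly tight pass–space tradeoff for solving Laplacian systems in a stream. Full pose graph optimization behaves differently. For $r\le ck^{1/3}$, any polynomial approximation factor requires $\Omega(k^2/r^5)$ bits, even on polynomial-size multigraphs with unit weights, measurements of length at most one, and arbitrarily small noise.

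## I. Introduction

A back-end for multi-robot mapping spends two communication resources. Every round adds latency, and every bit uses bandwidth. Methods such as DDF-SAM [2] need few rounds because each robot eliminates its interior variables and uploads the resulting Schur complement. With $k$ separator variables, these matrices can have order $k^2$ entries.

Tian and How [1] showed that this cost is avoidable for rotation averaging and translation estimation. The Hessians of both problems are governed by graph Laplacians, so each robot can upload a spectral sparsifier and let the server correct the error iteratively. A denser sparsifier gives faster convergence.

Their work raises two questions. First, is this the right exchange rate between rounds and bits? A protocol could adapt its summaries to earlier messages, or send something other than matrices and gradients, and perhaps converge superlinearly. Second, does a comparable method exist for full pose graph optimization (PGO)? This is the first open problem listed in [1]. We address both questions through lower bounds that place no restriction on the content of messages.

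**Contributions.**

- For translation estimation with polynomially bounded data, the $r$-round cost of a $(1+\gamma)$-approximation is $k\min\{k,\gamma^{-1/r}\}$ bits, up to polylogarithmic factors in $k/\gamma$ (Theorem 2). The same holds for small-angle rotation averaging (Corollary 1).
- Solving an $n$-vertex Laplacian system to inverse-polynomial accuracy in $n\operatorname{polylog}n$ space takes $\Theta(\log n/\log\log n)$ passes over a stream (Corollary 2).
- For PGO and $r\le ck^{1/3}$, even a crude approximation costs $\Omega(k^2/r^5)$ bits in the worst case (Theorem 3). Hence no method that contracts the optimality gap by a fixed factor per round can have nearly linear communication on all pose graphs.

The lower bounds are the new part of this work. The matching algorithm uses standard tools.

**Paper Organization.** Sec. II discusses earlier work and Sec. III defines the model. Sec. IV introduces the matrix chain problem behind all our lower bounds. Sec. V states the results for estimation. The appendices contain the proofs.

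### Notations and Preliminaries

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For positive semidefinite $S$, we write $\|X\|_S^2=\operatorname{tr}(X^\top SX)$. The map $\operatorname{Exp}$ sends a rotation vector to its rotation matrix, and $\operatorname{Log}$ is its local inverse. Information is measured in nats. We use two published results.

**Sparsification [14].** For every Laplacian $S$ on $n$ vertices and every $\delta\in(0,1)$, some reweighted subgraph with $O(n/\delta^2)$ edges has a Laplacian $\widetilde S$ with
$$(1-\delta)S\preceq\widetilde S\preceq(1+\delta)S.\tag{1}$$

**Concentration [22, Theorem 5.17].** If $A$ is Haar distributed on $\mathrm{SO}(d)$ and $\Phi$ is $K$-Lipschitz in the Frobenius norm, then
$$\Pr\big[|\Phi(A)-\mathbb E\Phi(A)|\ge u\big]\le 2\exp\big(-(d-2)u^2/(24K^2)\big).\tag{2}$$

## II. Related Works

### A. Collaborative SLAM

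Distributed PGO solvers use marginalization [2], block coordinate descent [3], overlapping domain decomposition [4], and second-order Riemannian dynamics [5]. These works analyze particular algorithms, whereas we bound what any algorithm can achieve. Our pose graphs compute with levers, a classical idea from mechanical linkages. Kyng and Zhang [21] used a related encoding of linear equations in trusses to study running time.

### B. Communication Lower Bounds for Linear Algebra

Arjevani and Shamir [7] prove multi-round bounds for quadratic optimization under structural restrictions on the algorithm, and a one-round bound without them. Dagan, Kur, and Shamir [8] prove a quadratic one-way bound for finding an approximate null vector. The bit complexity of general regression is studied in [9], [10], and the matrix–vector complexity of linear systems in [11]. These results do not determine the tradeoff for Laplacians, which admit sparse approximations.

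Our induction over rounds follows the pattern of pointer chasing [12]. Langberg et al. [13] study matrix chains over a finite field in a different network model. Real approximation needs another invariant, since a prediction can be accurate without being exact.

### C. Spectral Sparsification and Graph Streams

The $n/\delta^2$ size of sparsifiers is necessary even for arbitrary sketches [15], [16]. Those bounds concern a single message that preserves all cuts or quadratic forms, which is more than an interactive solver needs. A sparsifier can be built in one pass [17], and iteration gives a solver with $O(\log(1/\varepsilon))$ passes [18]. Guruswami and Onak [19] prove $r$-pass space bounds of the form $n^{1+\Omega(1/r)}/r^{O(1)}$ for distances, reachability, and matchings. We are not aware of an earlier lower bound with the correct accuracy exponent for multi-round Laplacian solving.

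## III. Problem Formulation

Throughout, $G=(\mathcal V,\mathcal E)$ is a connected measurement graph. Parallel edges represent repeated measurements.

### A. Translation Estimation

**Problem 1.** For $D\in\{1,2,3\}$, minimize over $x_i\in\mathbb R^D$
$$f(x)=\sum_{(i,j)\in\mathcal E}\frac{\tau_{ij}}2\|x_j-x_i-\hat t_{ij}\|^2.$$

We write $f^\star$ for the optimal value. An instance is *$U$-bounded* if it has at most $U$ vertices and at most $U$ edges, $\tau_{ij}\in[1/U,U]$, $\|\hat t_{ij}\|\le U$, and $f^\star\ge1/U$. "Polynomially bounded" means $U=k^{O(1)}$.

### B. Rotation Averaging

**Problem 2.** Minimize $f_{\rm rot}(R)=\sum\kappa_{ij}\varphi(R_i\widetilde R_{ij},R_j)$ over $\mathrm{SO}(2)$ or $\mathrm{SO}(3)$. Here $\varphi$ is half the squared geodesic or chordal distance.

The *$\eta$-lift* of an instance of Problem 1 with $D=1$ or $D=3$ has $\kappa_{ij}=\tau_{ij}$ and $\widetilde R_{ij}=\operatorname{Exp}(\eta\hat t_{ij})$. For small $\eta$, this is a low-noise problem written relative to an accurate initial guess.

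### C. Pose Graph Optimization

**Problem 3** (see [6]). For $D\in\{2,3\}$, minimize over $(R_i,t_i)\in\mathrm{SE}(D)$
$$f_{\rm pgo}=\sum_{(i,j)\in\mathcal E}\kappa_{ij}\|R_i\widetilde R_{ij}-R_j\|_F^2+\tau_{ij}\|t_j-t_i-R_i\tilde t_{ij}\|^2.$$

### D. Communication Architecture

We use the server-client architecture of [1]. The vertices are partitioned among the robots, and each robot privately knows the edges between its own vertices. Inter-robot edges and their data are public. Their endpoints are the *separators*, of which there are at most $k$. All other vertices are *interior*.

In each round, the robots simultaneously upload prefix-free messages. A message may be any measurable function of the sender's data, the public data, shared randomness, and all messages from earlier rounds. Thus computation and downloads are free. The *cost* is the maximum total number of uploaded bits.

After round $r$, the server outputs values for the separators. The output is a *$\Lambda$-approximation* if some choice of interior variables completes it to a point whose objective is at most $\Lambda$ times the optimum. A protocol must succeed with probability at least $2/3$ on each instance.

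## IV. Matrix Chains Inside Laplacian Systems

### A. The Chain Problem

A *chain* consists of a uniformly random unit vector $v_0\in\mathbb R^d$ and independent Haar matrices $A_1,\dots,A_r\in\mathrm{SO}(d)$. Set $v_t=A_tv_{t-1}$. We consider $N$ independent chains. Party $h(0)$ holds all the initial vectors, and party $h(t)\ne h(t-1)$ holds the $t$-th matrix of every chain.

In an *ordered protocol*, the parties write on a common blackboard for $r$ rounds. Round $t$ has two halves. Party $h(t-1)$ is silent in the first half, and party $h(t)$ is silent in the second. A message may depend on everything written before it. The transcript and shared randomness determine estimates $w^{(1)},\dots,w^{(N)}$ of the final vectors.

Two robots that upload simultaneously follow an ordered protocol: let $h(t)$ alternate between them, and list the message of $h(t)$ first in round $t$.

**Theorem 1 (Chain lower bound).** *There are absolute constants $c_1,C_1>0$ with the following property. If $d\ge C_1r^2$, every $r$-round ordered protocol that writes at most $c_1Nd^2/r^3$ bits satisfies*
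$$\Pr\Big[\sum_{i=1}^N\|w^{(i)}-v_r^{(i)}\|^2\le N/2\Big]\le\frac16.$$

The proof is in Appendix I. Passing the vectors along takes $r+1$ rounds. A party could save a round if it knew a small subspace containing the vector it is about to receive, since it could announce its matrix on that subspace. We show that the conditional law of each $v_t$ has little mass in any such subspace.

### B. Embedding Chains in a Measurement Graph

**Lemma 1.** *Let $k\ge8rdN$. Two robots holding $N$ chains in alternation can build, without communication, a $k^2$-bounded instance of Problem 1 with $D=1$, at most $k$ separators, and*
$$1\le f^\star\le f(0)\le3N.$$
*From the separator values of any point $x$, the server can compute vectors $w^{(i)}$ such that*
$$\sum_i\|w^{(i)}-v_r^{(i)}\|^2\le2(256d)^r\big(f(x)-f^\star\big).\tag{3}$$

Appendix II gives the construction. An orthogonal matrix fits into a diagonally dominant system after division by a multiple of $\sqrt d$. Each step of the chain therefore attenuates the squared signal by a factor of order $d$, while forcing about $d$ bits of communication per vertex. Setting $d^{-r}\approx\gamma$ yields the tradeoff.

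## V. Algorithms and Performance Limits

### A. Collaborative Translation Estimation

After eliminating its interior variables, robot $\alpha$ has the cost
$$F_\alpha(x)=f_\alpha^\star+\tfrac12\|x-x_\alpha\|_{S_\alpha}^2.$$
Here $S_\alpha$ is its Schur complement, which is a Laplacian, and $x_\alpha$ is a local minimizer restricted to the separators. Let $F_c$ be the inter-robot cost, with Laplacian $L_c$, and put $F=F_c+\sum_\alpha F_\alpha$.

**Algorithm 1: Sparsify and refine**

1. Set $\delta=\gamma^{1/(2r)}/4$. In round 1, each robot uploads $x_\alpha$ and a sparsifier $\widetilde S_\alpha$ of $S_\alpha$ satisfying (1).
2. The server forms $\widetilde S=L_c+\sum_\alpha\widetilde S_\alpha$. It lets $x^1$ minimize $F_c(x)+\frac12\sum_\alpha\|x-x_\alpha\|^2_{\widetilde S_\alpha}$.
3. In round $t+1$, each robot uploads $\nabla F_\alpha(x^t)$. The server sets $x^{t+1}=x^t-\widetilde S^\dagger\nabla F(x^t)$.
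4. The server outputs $x^r$.

This is the iterative refinement scheme of [1], started from the usual sketch-and-solve estimate (compare [23]). Let $B^\star$ denote the least cost of an $r$-round $(1+\gamma)$-approximation on $U$-bounded instances with at most $k$ separators.

**Theorem 2 (Round–bit tradeoff).** *For $k\ge C$, $U\ge k^2$, $\gamma\in(0,1]$, and $r\ge1$,*
$$c\,k\max\Big\{1,\frac{\min\{k,\gamma^{-1/r}\}}{r^5}\Big\}\ \le\ B^\star\ \le\ C\,k\min\{k,\gamma^{-1/r}\}\log^2\frac U\gamma.$$
*The lower bound holds for two robots. The upper bound is deterministic and holds for any number of robots.*

The proof is in Appendix III. The two sides differ by a polylogarithmic factor in $U/\gamma$ for every $r$. Indeed, either $r\le\ln(1/\gamma)$, which bounds the factor $r^5$, or $\gamma^{-1/r}\le e$.

**Remark 1 (Nearly linear communication).** Let $U=k^{O(1)}$ and $\gamma=k^{-\Theta(1)}$. With a budget of $k\log^ak$ bits for a fixed $a>2$, the optimal number of rounds is $\Theta(\log k/\log\log k)$.

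**Remark 2 (Comparison with [1]).** The analysis in [1] bounds the contraction factor by $O(\sqrt\delta)$. The standard preconditioning argument in Appendix III gives $O(\delta)$. Theorem 2 shows that the resulting exponent is optimal among all protocols.

### B. Collaborative Rotation Averaging

**Corollary 1.** *Let $\gamma\le1/2$ and $0<\eta\le(\gamma/U)^C$. Both bounds of Theorem 2 hold for rotation averaging on $\eta$-lifts of $U$-bounded instances. This applies to $\mathrm{SO}(2)$ and $\mathrm{SO}(3)$, under either distance.*

See Appendix III-C. The lower bound thus persists at arbitrarily small noise, with an initial guess arbitrarily close to the optimum.

### C. Laplacian Systems in a Stream

Suppose a stream lists the weighted edges of a connected graph on at most $n$ vertices, followed by a vector $b\perp\mathbf 1$. The stream has polynomial length, and every number has $O(\log(n/\varepsilon))$ bits. From its final memory state, an algorithm must output $x$ with $\|x-L^\dagger b\|_L\le\varepsilon\|L^\dagger b\|_L$, with probability at least $2/3$.

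**Corollary 2.** *Let $s=\min\{n,\varepsilon^{-2/r}\}$ and assume $s\ge Cr^3$. With $r$ passes, $\Omega(ns/r^7)$ bits of space are necessary and $ns\operatorname{polylog}(n/\varepsilon)$ bits are sufficient.*

See Appendix III-D. Taking $\varepsilon=n^{-\Theta(1)}$ gives the pass bound stated in Sec. I.

### D. Full Pose Graph Optimization

By Theorem 2, one round and nearly linear communication give a constant-factor approximation for translations. Coupling translations to rotations removes this possibility.

**Theorem 3 (Few-round barrier for PGO).** *Let $\Lambda\ge1$, $k\ge C$, and $1\le r\le ck^{1/3}$. In both two and three dimensions, there is a family of two-robot instances of Problem 3 with:*

- *at most $k$ separators, and $(k\Lambda)^{O(1)}$ poses and (possibly parallel) edges;*
- *$\kappa_{ij}=\tau_{ij}=1$, $\widetilde R_{ij}=I$, and $\|\tilde t_{ij}\|\le1$ on every edge;*
- *an initial guess, of which each robot knows its own part, whose cost can be made arbitrarily small.*

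*On this family, every $r$-round protocol that returns a $\Lambda$-approximation costs at least $ck^2/r^5$ bits. So does every $r$-round protocol that reduces the optimality gap to $c/k^3$ times that of the initial guess.*

The proof is in Appendix IV. A rigid body pinned at three points acts as a lever, and levers can amplify displacements. A pose graph can therefore apply an orthogonal matrix without the attenuation in Lemma 1.

**Remark 3 (The open problem of [1]).** A method that contracts the gap by a fixed factor per round meets the second requirement in $O(\log k)$ rounds. It must then upload $\Omega(k^2/\log^5k)$ bits, nearly the size of a dense Schur complement. Conversely, a total budget of $k\operatorname{polylog}k$ bits forces $k^{1/5}/\operatorname{polylog}k$ rounds.

## VI. Conclusion

For translation estimation and small-angle rotation averaging, sparsification followed by refinement gives the best worst-case tradeoff between rounds and bits, up to polylogarithmic factors. No comparable guarantee holds for all pose graphs.

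Our hard pose graphs have polynomially large physical extent and many repeated measurements, so better guarantees may hold for restricted maps. We have not treated PGO with unrestricted rounds or rotation averaging at large noise.

## Appendix I. Proof of Theorem 1

By fixing the shared randomness, we may assume the protocol is deterministic. Let $\Pi$ be its transcript, of length at most $B$. Take $C_1\ge400$ and set
$$q=\lfloor d/(200r^2)\rfloor\ge d/(400r^2).$$

### A. Conditioning

Fix one chain, and write $X_0=v_0$ and $X_t=A_t$. Define two sequences of $\sigma$-fields:

- $\mathcal F_t$ is generated by the first $t$ rounds and $X_0,\dots,X_{t-1}$. In particular, $\mathcal F_0$ is trivial.
- $\mathcal G_t$ is generated by $\mathcal F_{t-1}$ and the first half of round $t$.

Thus $\mathcal F_{t-1}\subseteq\mathcal G_t\subseteq\mathcal F_t$.

The parties' inputs are initially independent. Revealing a function of one party's input preserves independence and changes only that party's conditional law. Given the past, every message and every $X_j$ is such a function. This has two consequences.

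**(a)** The law $\mu$ of $v_{t-1}$ given $\mathcal G_t$ equals its law given $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, this vector is a function of the input of $h(t-1)$, who is silent in the first half of round $t$.

**(b)** The law $\nu$ of $A_t$ given $\mathcal F_t$ equals its law given $\mathcal G_t$. The additional information is $X_{t-1}$ and the second half of round $t$, and none of it comes from $h(t)$.

Our measure of progress is
$$m_t^2=\max_P\ \mathbb E\big[\|Pv_t\|^2\mid\mathcal F_t\big],\qquad M_t=(\mathbb E\,m_t^2)^{1/2},$$
where $P$ ranges over orthogonal projections of rank $q$. Equivalently, $m_t^2$ is the sum of the $q$ largest eigenvalues of $\mathbb E[v_tv_t^\top\mid\mathcal F_t]$. Initially $M_0=\sqrt{q/d}$.

### B. One Round

**Lemma 2.** *With $\Delta_t=I(A_t;\Pi\mid X_0,\dots,X_{t-1})$ and an absolute constant $c_0>0$,*
$$M_t\le M_{t-1}+\sqrt{\frac qd}+\sqrt{\frac{\Delta_t+1}{c_0dq}}.$$

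*Proof.* Condition on $\mathcal G_t$, which fixes $\mu$ and $\nu$. By (b), the law of $v_t$ given $\mathcal F_t$ is that of $Av$ with $A\sim\nu$ and $v=v_{t-1}$. We can therefore choose the maximizing projection as a measurable function $P_v$ of $v$. Then
$$\mathbb E[m_t^2\mid\mathcal G_t]=\mathbb E_{v\sim\mu}\,\mathbb E_{A\sim\nu}\|P_vAv\|^2.$$

Let $\Sigma=\mathbb E_\mu vv^\top$, and let $T$ project onto its top $q$ eigenvectors. By (a), $\mathbb E_\mu\|Tv\|^2=m_{t-1}^2$. Since $\operatorname{tr}\Sigma=1$, we also have $(I-T)\Sigma(I-T)\preceq I/q$. Define
$$\Phi(A)=\big(\mathbb E_{v\sim\mu}\|P_vA(I-T)v\|^2\big)^{1/2}.$$
For orthogonal $A$, we have $\|P_vATv\|\le\|Tv\|$. Minkowski's inequality gives
$$\mathbb E[m_t^2\mid\mathcal G_t]^{1/2}\le m_{t-1}+(\mathbb E_\nu\Phi^2)^{1/2}.\tag{4}$$

The function $\Phi$ is a seminorm on all $d\times d$ matrices, and
$$\Phi(A)^2\le\operatorname{tr}\big(A(I-T)\Sigma(I-T)A^\top\big)\le\|A\|_F^2/q.$$
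Hence $\Phi$ is $q^{-1/2}$-Lipschitz. Under Haar measure, $\mathbb E\|P_vAz\|^2=(q/d)\|z\|^2$ for fixed $v$ and $z$. The Haar mean $\bar\Phi$ is therefore at most $\sqrt{q/d}$.

Integrating (2) shows that, for a small absolute constant $c_0$,
$$\mathbb E_{\rm Haar}\exp\big(c_0dq(\Phi-\bar\Phi)^2\big)\le2.$$
The entropy inequality $\mathbb E_\nu g\le\mathrm{KL}(\nu\|{\rm Haar})+\ln\mathbb E_{\rm Haar}e^g$ now yields
$$(\mathbb E_\nu\Phi^2)^{1/2}\le\sqrt{\frac qd}+\sqrt{\frac{\mathrm{KL}(\nu\|{\rm Haar})+1}{c_0dq}}.\tag{5}$$

Finally, $A_t$ is independent of $X_0,\dots,X_{t-1}$, so
$$\mathbb E\,\mathrm{KL}(\nu\|{\rm Haar})=I(A_t;\mathcal G_t)\le I(A_t;\Pi,X_0,\dots,X_{t-1})=\Delta_t.$$
Substitute (5) into (4) and take $L^2$ norms over $\mathcal G_t$. ∎

### C. Summing over Rounds and Chains

Let $I_i$ be the mutual information between chain $i$ and $\Pi$. The chain rule gives $\sum_t\Delta_t\le I_i$. By Lemma 2 and Cauchy–Schwarz,
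$$(M_r^{(i)})^2\le\frac{8r^2q}d+\frac{2r(I_i+r)}{c_0dq}.$$
The chains are independent, so $\sum_iI_i\le H(\Pi)\le B$. For $c_1$ small and $C_1$ large,
$$\frac1N\sum_i(M_r^{(i)})^2\le\frac1{25}+\frac{800r^3(B/N+r)}{c_0d^2}\le\frac2{25}.$$

Let $Y_i$ be the squared length of the projection of $v_r^{(i)}$ onto the span of $w^{(i)}$. This span is determined by $\Pi$ and has dimension at most $1\le q$. Hence $\mathbb EY_i\le(M_r^{(i)})^2$.

Also $\|w^{(i)}-v_r^{(i)}\|^2\ge1-Y_i$. The event in Theorem 1 therefore implies $\sum_iY_i\ge N/2$. By Markov's inequality, its probability is at most $4/25<1/6$. ∎

## Appendix II. Proof of Lemma 1

**A diagonally dominant system.** For each chain, introduce layers $y_0,\dots,y_{2r+1}\in\mathbb R^d$. Set $W_l=I/4$ for odd $l$ and $W_{2t}=A_t/(4\sqrt d)$. Define $Q$ by
$$y^\top Qy=\|y_0\|^2+\sum_{l=1}^{2r+1}\|y_l-W_ly_{l-1}\|^2.$$
Each $W_l^\top W_l$ is a multiple of the identity. The diagonal blocks of $Q$ are thus diagonal, with entries in $[1,17/16]$. Every row and column of $W_l$ has absolute sum at most $1/4$. Gershgorin's theorem gives $Q\succeq I/2$.

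The solution of $Qy^\star=(v_0,0,\dots,0)$ minimizes $\|y_0-v_0\|^2+\sum_l\|y_l-W_ly_{l-1}\|^2$. Therefore
$$y_{2r}^\star=(16\sqrt d)^{-r}v_r,\qquad (y^\star)^\top Qy^\star=1.\tag{6}$$

**The graph.** We use Gremban's double cover [20]. Each coordinate $a$ gives two vertices $a^+$ and $a^-$. Layer $l$ belongs to robot $h(\lceil l/2\rceil)$, where $h$ continues to alternate. There are four kinds of edges.

1. For odd $l$, join corresponding vertices of equal sign in layers $l-1$ and $l$ with weight $1/4$. These are the inter-robot edges, and they do not depend on the input.
2. For $a$ in layer $2t-1$ and $b$ in layer $2t$, give $a^+b^+$ and $a^-b^-$ weight $\frac1{8d}+\max\{-Q_{ab},0\}$. Give $a^+b^-$ and $a^-b^+$ weight $\frac1{8d}+\max\{Q_{ab},0\}$.
3. Each robot has one interior hub, shared by all chains. Join it to each of that robot's vertices $a^\pm$ with the weight $g_a$ that makes the weighted degree of $a^\pm$ equal to $Q_{aa}$. The earlier edges contribute at most $3/4$, so $g_a\in[1/4,17/16]$.
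4. Join one hub to an extra interior vertex by two unit-weight edges, with measurements $+1$ and $-1$.

For $a$ in layer 0, the edge from the hub to $a^\pm$ has measurement $\pm(v_0)_a/g_a$, where $g_a=13/16$. All remaining measurements are zero.

There are $4(r+1)dN\le k$ separators, three interior vertices, and at most $k^2$ edges. Weights lie in $[1/(8d),2]$, and measurements lie in $[-2,2]$. The edges of the fourth kind always cost at least 1. Thus $1\le f^\star\le f(0)=1+16N/13\le3N$.

**The minimizer.** Call $x$ *odd* if $x_{a^\pm}=\pm y_a$ and $x$ vanishes on the interior vertices. By construction, the graph Laplacian $L$ maps odd vectors to odd vectors and acts on each chain as $Q$. The right-hand side of the normal equations is the odd vector given by $(v_0,0,\dots,0)$ in each chain. Hence the odd vector $x^\star$ given by $y^\star$ minimizes $f$, and $\|x^\star\|_L^2=2N$.

Swapping every $a^+$ with $a^-$ preserves the weights. The even and odd parts of any vector are therefore $L$-orthogonal. For arbitrary $x$, put $y_a=(x_{a^+}-x_{a^-})/2$. Then
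$$f(x)-f^\star=\tfrac12\|x-x^\star\|_L^2\ge\sum_{\rm chains}\|y-y^\star\|_Q^2\ge\tfrac12\sum_{\rm chains}\|y_{2r}-y_{2r}^\star\|^2.$$
Taking $w=(16\sqrt d)^ry_{2r}$ in each chain and using (6) proves (3). ∎

## Appendix III. Analysis of the Tradeoff

### A. Lower Bound in Theorem 2

It suffices to take $D=1$, since other coordinates can carry zero measurements. Set
$$d=\Big\lfloor\min\Big\{\frac{\gamma^{-1/r}}{3072},\frac k{8r}\Big\}\Big\rfloor.$$

Suppose first that $d\ge C_1r^2$, and let $N=\lfloor k/(8rd)\rfloor\ge k/(16rd)$. On the instance of Lemma 1, a $(1+\gamma)$-approximation has gap at most $3\gamma N$. By (3), its total squared error on the chains is at most
$$6\gamma N(256d)^r\le6N\cdot12^{-r}\le N/2.$$
Theorem 1 then gives
$$B^\star>\frac{c_1Nd^2}{r^3}\ge\frac{c_1kd}{16r^4}\ge\frac{c\,k\min\{k,\gamma^{-1/r}\}}{r^5}.$$

If $d<C_1r^2$, then $\min\{k,\gamma^{-1/r}\}=O(r^3)$. It remains to prove $B^\star\ge ck$ in all cases.

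Give one robot a unit-weight star on $\lfloor k/2\rfloor$ vertices, with independent uniform measurements in $\{0,4\}$. Attach each star vertex to a separate vertex of the other robot by a unit-weight edge with measurement zero. Add the two-edge gadget from Appendix II, so that $f^\star=1$.

In a 2-approximation, each star residual is at most $\sqrt2<2$. The server can therefore recover all star measurements. With the randomness fixed, it has at most $2^{B^\star}$ possible outputs. Hence $2^{B^\star}\ge\frac23\,2^{\lfloor k/2\rfloor-1}$. ∎

### B. Upper Bound in Theorem 2

**Exact arithmetic.** Put $S=L_c+\sum_\alpha S_\alpha$. Summing (1) shows that it also holds for $S$ and $\widetilde S$. Let $x^\star$ minimize $F$, and set $e^t=x^t-x^\star$ and $\beta=\delta/(1-\delta)\le\gamma^{1/(2r)}/3$.

Subtracting the optimality conditions for $x^1$ and $x^\star$ gives
$$\widetilde Se^1=\sum_\alpha(S_\alpha-\widetilde S_\alpha)(x^\star-x_\alpha).$$
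Take the inner product with $e^1$. By (1) and Cauchy–Schwarz,
$$(1-\delta)\|e^1\|_S^2\le\delta\sum_\alpha\|e^1\|_{S_\alpha}\|x^\star-x_\alpha\|_{S_\alpha}\le\delta\|e^1\|_S\sqrt{2f^\star}.$$
In later rounds, $\widetilde Se^{t+1}=(\widetilde S-S)e^t$, which similarly gives $\|e^{t+1}\|_S\le\beta\|e^t\|_S$. Thus
$$\|e^r\|_S\le\beta^r\sqrt{2f^\star}\le\tfrac13\sqrt{2\gamma f^\star}.\tag{7}$$

**Rounding.** The nonzero eigenvalues of $S$ and each $S_\alpha$ lie between $U^{-O(1)}$ and $U^{O(1)}$. With minimum-norm choices of minimizers, all vectors have entries at most $U^{O(1)}$.

Construct each sparsifier with parameter $\delta/3$ and round its weights down to multiples of $(\gamma/U)^C$. For large $C$, (1) still holds. Round all transmitted vectors to the same precision. This adds at most $\frac13\sqrt{\gamma/U}\le\frac13\sqrt{\gamma f^\star}$ to the error in each round.

Since $\beta\le1/3$, these additions total at most $\frac12\sqrt{\gamma f^\star}$. Together with (7), this gives $F(x^r)-f^\star=\frac12\|e^r\|_S^2\le\gamma f^\star$.

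**Cost.** Run the algorithm with $r'=\min\{r,\lceil\ln(2/\gamma)\rceil\}$ rounds. The robots have disjoint separators, so their sparsifiers have $O(k\gamma^{-1/r'})=O(k\gamma^{-1/r})$ edges in total. The vectors contribute $O(kr')$ numbers. Each edge or number takes $O(\log(U/\gamma))$ bits.

If $\gamma^{-1/r}>k$, use one round instead and send the rounded dense matrices, which have at most $k^2$ entries. ∎

### C. Proof of Corollary 1

Fix the gauge at one separator. Consider any rotation estimate whose cost is at most twice that of the identity estimate. Each residual angle is at most $\eta U^{O(1)}$. By connectivity, $R_i=\operatorname{Exp}(\eta x_i)$ with $\|x_i\|\le Z$ for some $Z=U^{O(1)}$. Enlarging $Z$, we may assume that $Z\ge U$ and that this box contains every gauge-fixed $x$ with $f(x)\le2f(0)$.

Within the box, Taylor expansion gives
$$\operatorname{Log}(\widetilde R_{ij}^\top R_i^\top R_j)=\eta(x_j-x_i-\hat t_{ij})+O(\eta^2Z^2).$$
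For residual angle $\theta$, the geodesic cost is $\theta^2/2$ and the chordal cost is $2-2\cos\theta$. With $\chi=1$ or $\chi=2$ respectively,
$$\Big|\frac{f_{\rm rot}(R)}{\chi\eta^2}-f(x)\Big|\le\eta U^{O(1)}\le\frac{\gamma f^\star}{20}.$$

Both minima are attained in the box. Consequently, a $(1+\gamma/2)$-approximation for $f$ gives a $(1+\gamma)$-approximation for $f_{\rm rot}$. A $(1+\gamma)$-approximation for $f_{\rm rot}$ gives a $(1+2\gamma)$-approximation for $f$. The server converts separator values without communication, so both bounds transfer. ∎

### D. Proof of Corollary 2

For the upper bound, the first pass stores $b$ and builds a sparsifier with $\delta=\varepsilon^{1/r}/4$ using [17]. Each later pass computes a residual. Starting from zero, the contraction and rounding arguments of Appendix III-B give relative error $\varepsilon$ after $r$ solves. If $\varepsilon^{-2/r}>n$, store the entire Laplacian.

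For the lower bound, use the graph of Lemma 1 with $k=n-3$, $d=\lfloor c\min\{\varepsilon^{-2/r},n/r\}\rfloor$, and $N=\lfloor k/(8rd)\rfloor$. The assumption on $s$ ensures $d\ge C_1r^2$.

Assign the data to $r+1$ parties, with $h(t)=t$. Party $t\ge1$ supplies the edges that depend on $A_t$. Party 0 supplies the remaining edges and $b$. Order the stream as $r,r-1,\dots,0$, and let each party write the memory state after its portion. In pass $t$, parties $r,\dots,t$ form the first half of the round. An algorithm with $J$ bits of memory thus gives an ordered protocol with at most $r(r+1)J$ bits.

Round the data to precision $(\varepsilon/n)^C$, keeping $b$ odd. This changes the quadratic form of $L$ by at most a factor of 2 and the solution by at most $\varepsilon$ in $L$-norm. Since $\|x^\star\|_L^2=2N$, a successful output has $f(x)-f^\star=O(\varepsilon^2N)$.

For small enough $c$, (3) bounds the chain error by $N/2$. Theorem 1 gives $r(r+1)J>c_1Nd^2/r^3$, and hence $J=\Omega(ns/r^7)$. ∎

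## Appendix IV. Proof of Theorem 3

We encode one chain of dimension $d=\lfloor k/(8r)\rfloor$. The bound on $r$ ensures $d\ge C_1r^2$. Let $\ell\ge1$ be a length chosen below, and let $0<\eta\le1/\ell$ be arbitrary. All weights are 1 and all rotation measurements are $I$. We first allow long edges and shorten them at the end.

### A. Construction

**Bases.** Robot $h(0)$ owns a base pose $O$. The other robot owns a base pose $O'$ and a pose $O''$. Add an edge $O\to O'$ with measurement 0, and edges $O\to O''$ and $O'\to O''$ with measurement $\ell e_1$.

**Joints and levers.** A *joint* is a pose $i$ labeled by a number $p_i\in[-2,2]$. An *anchor* is a joint with an edge from its robot's base, with measurement $\ell p_ie_1$.

Suppose joints $i,j,o$ satisfy $p_o=\lambda p_i+(1-\lambda)p_j$. A *lever* with parameter $\lambda$ is a new pose with edges to these three joints. The measurements are $\ell p_ie_1$, $\ell p_je_1$, and $\ell p_oe_1$. If $\rho_i,\rho_j,\rho_o$ are the translation residuals of these edges, then in every configuration
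$$t_o-\lambda t_i-(1-\lambda)t_j=\rho_o-\lambda\rho_i-(1-\lambda)\rho_j.\tag{8}$$

In the gauge where $O$ is the identity pose, define the *height* of a joint as $y_i=e_2^\top t_i/(\ell\eta)$. Its *ideal height* is the value obtained from the relations below when anchors have height zero and residuals are ignored.

**Gates.** A gate has parameters $\lambda,\lambda'\in[-\frac12,\frac12]\cup\{2,8\}$ and two input joints $i,i'$ labeled 0. It consists of three levers:

1. A lever with parameter $\lambda$ on $i$, an anchor labeled $1/(1-\lambda)$, and a new joint labeled $1$.
2. A lever with parameter $\lambda'$ on $i'$, an anchor labeled $-1/(1-\lambda')$, and a new joint labeled $-1$.
3. A lever with parameter $1/2$ on the two new joints and an output joint labeled $0$.

The ideal output height is $(\lambda y_i+\lambda'y_{i'})/2$. In every lever, the first two labels differ by at least $1/7$.

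**The chain.** Stage 0 consists of $d$ joints labeled 0, with edges from $O$ whose measurements are $\ell\eta(v_0)_je_2$. After each stage $t=0,\dots,r$, its $d$ result joints are copied to the other robot by edges with measurement 0.

In stage $t\ge1$, robot $h(t)$ applies $A_t$ to the copied heights $y_1,\dots,y_d$. For row $i$, it starts from an anchor labeled 0, whose height is $s_0=0$. Gates with parameters $(2,(A_t)_{ij}/2)$ compute
$$s_j=s_{j-1}+(A_t)_{ij}\,y_j/4,\qquad j=1,\dots,d.$$
A last gate with parameters $(8,0)$ and inputs $s_d,s_0$ returns $4s_d=(A_ty)_i$.

The graph has $O(rd^2)=O(k^2)$ edges and $2d(r+1)+3$ separators. Its inter-robot edges do not depend on the input.

### B. The Optimal Cost Is Small

The ideal result of stage $t$ is $v_t$. By Cauchy–Schwarz, $|s_j|\le1/4$, so all ideal heights have absolute value at most 2.

Place both bases at the identity, $O''$ at $\ell e_1$, and each joint at $\ell(p_ie_1+\eta y_ie_2)$ with its ideal height. Give all these poses rotation $I$.

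For each lever, the three points $(p_i,y_i)$ lie on a line $y=a+\sigma p$ with $|\sigma|\le28$. Place the lever at $\ell\eta ae_2$ and rotate it by $\eta\sigma$ in the $(e_1,e_2)$ plane. Its rotation residuals are $O(\eta)$, and its translation residuals are $O(\ell\eta^2)=O(\eta)$. All other residuals vanish. Therefore
$$f^\star_{\rm pgo}\le Ck^2\eta^2.\tag{9}$$

The initial guess is the same placement with all heights set to zero. Only the input edges have nonzero residuals, so its cost is $\ell^2\eta^2$.

### C. Every Low-Cost Configuration Solves the Chain Problem

Take any configuration of cost $\rho^2$, and put $\zeta=\rho/(\ell\eta)$. Every translation residual has norm at most $\rho$. The base edges give
$$\|t_{O'}\|\le\rho,\qquad \ell\|R_{O'}e_1-e_1\|\le3\rho.$$
Hence every anchor has height $O(\zeta)$. By (8), every gate equation holds up to $O(\zeta)$. The input and copy equations hold up to $\zeta$.

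Let $w_t$ be the vector of actual heights of the result joints of stage $t$. Summing the gate errors in each row gives
$$\|w_0-v_0\|\le\sqrt d\,\zeta,\qquad\|w_t-A_tw_{t-1}\|\le Cd^{3/2}\zeta.$$
The matrices are orthogonal, so these errors add without amplification. Thus $\|w_r-v_r\|\le Ck^{3/2}\zeta$. For an absolute constant $c_2>0$,
$$f_{\rm pgo}\le c_2\ell^2\eta^2/k^3\quad\Longrightarrow\quad\|w_r-v_r\|\le1/2.\tag{10}$$
The pose $O$ and the final result joints are separators, so the server can compute $w_r$ from its output.

### D. Shortening the Edges and Finishing the Proof

Let $n_0=\lceil2\ell\rceil$. Replace each edge with $\|\tilde t\|>1$ by a path of $n_0$ steps with measurement $\tilde t/n_0$, followed by one edge with measurement 0. Repeat each of the first $n_0$ steps $n_0^4$ times in parallel. The new poses belong to the owner of the original tail. Only $O\to O''$ creates a new separator, so there are still at most $k$.

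Moving the new poses rigidly with the tail reproduces the cost of the original edge. This preserves (9) and the cost of the initial guess.

Conversely, at total cost $\rho^2$, both residuals of each repeated step are at most $\rho/n_0^2$. Summing translation residuals and accumulated rotation errors along the path gives a position error of at most
$$\big(n_0+\tfrac12n_0(n_0-1)\big)\rho/n_0^2\le\rho.$$
Including the last edge, the original translation residual is at most $2\rho$. Hence (10) remains true with a smaller $c_2$.

Choose $\ell=C\sqrt\Lambda\,k^{5/2}$, with $C$ large enough that (9) gives
$$2\Lambda f^\star_{\rm pgo}\le c_2\ell^2\eta^2/k^3.$$
The graph then has size $(k\Lambda)^{O(1)}$. Every $\Lambda$-approximation satisfies the hypothesis of (10). So does every configuration whose gap is at most $c_2/(2k^3)$ times the initial gap.

In either case, the protocol estimates $v_r$ within $1/2$ with probability at least $2/3$. Theorem 1 with $N=1$ shows that it costs more than $c_1d^2/r^3\ge ck^2/r^5$ bits. Since $\eta$ was arbitrary, the initial cost $\ell^2\eta^2$ can be made as small as desired. ∎
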